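\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Closed-loop control by ideal thermostats: uniqueness and stability for high gain or generic reference trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reaction-diffusion process with a Lipschitz reaction term is controlled by finitely many thermostats. For Lipschitz switching functions, Dudziuk proved that the solution is unique and depends in a Lipschitz way on the control and the initial condition. His constant degenerates as the slope of the switching functions grows, and the ideal relay $-\gamma\sgn$ is excluded. We treat the ideal relay in two situations.

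First, take any gain $\gamma$, any initial condition and any control with linearly independent measurement devices. Then uniqueness and a Lipschitz estimate uniform in the slope hold for an open dense set of $C^1$ reference trajectories.

Second, for every sufficiently smooth reference trajectory, uniqueness and continuous dependence hold at high gain. Here we assume that the reaction term has a Lipschitz derivative, that $H^1\subset L^4$, that the measurement and control devices match up to $H^1$ terms with a symmetric, positive definite, nondegenerate coupling matrix, and that the initial condition is either regular or off the switching thresholds. For $H^1$ devices, diagonally dominant coupling and initial conditions off the thresholds, the dependence is Lipschitz, uniformly in the slope. Explicit examples show that neither the high gain nor the symmetry can be dropped.
\end{abstract}

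\noindent\textit{2010 MSC:} 35A02, 35B30, 35K58, 35Q93, 34A60

\section{Introduction}

We study a semilinear reaction-diffusion process which is observed by $K$ measurement devices and driven by $J$ control devices. The model is the one of Dudziuk \cite{D}:
\begin{equation}\label{m1}
\left\{\begin{array}{ll}
y_t-D\Delta y=f(y)+\sum_{j=1}^J g_j(x)\kappa_j(t)&\text{on }Q_T=\Omega\times(0,T),\\
\partial y/\partial n=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_0&\text{on }\Omega,
\end{array}\right.
\end{equation}
coupled with
\begin{equation}\label{m2}
\beta_j\kappa_j'+\kappa_j=\sum_{k=1}^K\alpha_{jk}\xi_k,\qquad \kappa_j(0)=\kappa_{j0},\qquad j=1,\dots,J,
\end{equation}
and with the feedback law
\begin{equation}\label{m3}
\xi_k(t)\in w_k(m_k(t)),\qquad m_k(t)=\int_\Omega h_k(x)\big(y(x,t)-y^*(x,t)\big)\,dx .
\end{equation}
The measurement value $m_k$ records the deviation of $y$ from the \emph{reference trajectory} $y^*$, as seen by the device $h_k$. The \emph{switching function} $w_k$ converts it into a demand $\xi_k$. The demands are mixed with weights $\alpha_{jk}$ and reach the control devices $g_j$ with lags $\beta_j$. As in \cite{D}, \emph{the control} is $\hat u=(g_j,h_k,\alpha_{jk})$.

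The main result of \cite{D} (Theorem 3.3 and Corollary 3.5 there) concerns Lipschitz $f$ and $w_k$. It says that the solution is unique and is a locally Lipschitz function of $\hat u$ and of the initial condition. If $\Lambda$ is the Lipschitz constant of the $w_k$, the proof gives a stability constant $\exp(C\Lambda^2)$. The switching function which motivates the model in \cite{D}, however, is the \emph{ideal relay} $w_k=-\gamma\sgn$, where $\gamma>0$ is the \emph{gain}. It is not covered. For its approximations $-\gamma\sat(\Lambda s)$, where $\sat(s)=\max(-1,\min(s,1))$, the estimate is lost as $\Lambda\to\infty$.

For thermostats with ideal relays, existence of solutions has been obtained by set-valued fixed-point theorems in \cite{GS}, \cite{HNS} and \cite{DN}. Uniqueness is known for thermostat models with a positive hysteresis gap, see e.g. \cite{GJS}. The gap keeps the switching times apart. It is also known when the sign enters the equation as a monotone operator, as in \cite{CM}. The lag in \eqref{m2} destroys this monotonicity, because $\xi$ acts on $m''$ and not on $m'$: the system has relative degree two. For the same reason, uniqueness criteria for first order sliding, such as those in \cite{Pol}, do not apply.

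The closest results concern finite-dimensional linear time-invariant systems. For one relay and relative degree two, uniqueness was proved in \cite{PHN}; see also \cite{TC}. Several relays are treated in \cite{LSC}, in a class of solutions which excludes infinitely many switchings immediately after a given time. We know of no uniqueness or stability theorem for \eqref{m1}--\eqref{m3} with ideal relays. (We have not been able to consult the dissertation announced in \cite{D}.)

Our objective is to carry the theorem of \cite{D} over to the ideal relay. This is impossible for all data, as we show by examples. We prove the following.
\begin{itemize}
\item Under the assumptions of \cite{D}, the stability constant is at most $\exp(C\sqrt\Lambda)$, and this order is optimal (Theorem \ref{thm:sqrt} and Section \ref{ex:sqrt}).
\item Let the $h_k$ be linearly independent. For an open dense set of $y^*\in C^1([0,T];L^2(\Omega))$, the ideal relay has a unique solution, and a Lipschitz estimate holds with a constant independent of the slope (Theorem \ref{thm:generic}).
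\item Our main result, Theorem \ref{thm:main}, covers \emph{every} sufficiently smooth $y^*$, in particular every time-independent one. It gives uniqueness and stability for any number of ideal relays of high gain. It requires the regularity and symmetry assumptions (V)--(VIII) below, and an initial condition that is regular or has all $m_k(0)\ne0$. Sliding and accumulation of switching times are allowed. For $H^1$ devices with diagonally dominant coupling and all $m_k(0)\neq0$, the stability is again Lipschitz, uniformly in the slope.
\end{itemize}
In the uniform Lipschitz estimates $\kappa'$ is measured in $L^1$, while \cite{D} uses $L^2$. This change is forced, since moving a switching time by $\eps$ changes $\kappa'$ by an amount of order $\sqrt\eps$ in $L^2$.

Section \ref{sec:set} fixes the setting. Section \ref{sec:prop} contains the theorems and their proofs. Section \ref{sec:ex} presents explicit prototypes which mark the limits of the theorems.

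\section{Setting the problem --- assumptions and solutions}\label{sec:set}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2=L^2(\Omega)$, and $H^1=H^1(\Omega)$. Let $A\geq0$ be the self-adjoint operator of the form $a(y,\phi)=D(\nabla y,\nabla\phi)$ on $H^1$, and let $S(t)=e^{-tA}$. The spaces of initial conditions $\x=(y_0,\kappa_0)$, of controls and of states are
\begin{gather*}
X^0=L^2\times\R^J,\qquad U=(L^2)^J\times(L^2)^K\times\R^{JK},\\
Y=\{y\in C([0,T];L^2)\cap L^2(0,T;H^1):\ y'\in L^2(0,T;(H^1)^*)\}.
\end{gather*}
For a given control we put
\[
\M\phi=\big((h_k,\phi)\big)_{k=1}^K,\qquad \mu=\M y^*,\qquad F=\sum_jg_j\kappa_j,
\]
\[
b_k=\sum_j\frac{\alpha_{jk}}{\beta_j}g_j,\qquad G\zeta=\sum_k\zeta_kb_k,\qquad B_{kl}=(h_k,b_l).
\]
Thus $m=\M y-\mu$. We call $B=\M G$ the \emph{coupling matrix}. Index sets in subscripts denote subvectors and submatrices.

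The following assumptions, taken from \cite{D}, are in force throughout.
\begin{enumerate}[(I)]
\item $\Omega\subset\R^d$ is a bounded domain and the embedding $H^1\subset L^2$ is compact.
\item $f$ is globally Lipschitz.
\item $T,D,\beta_1,\dots,\beta_J$ are positive.
\item $y^*\in L^\infty(0,T;L^2)$.
\end{enumerate}
The next ones are used only for Theorem \ref{thm:main} and its lemmas.
\begin{enumerate}[(I)]\setcounter{enumi}{4}
\item $f\in C^1$, $f'$ is globally Lipschitz, and $H^1\subset L^4(\Omega)$. (The embedding holds if $d\le4$ and $\Omega$ satisfies the cone condition.)
\item $\mu\in W^{3,1}(0,T)^K$.
\item $h_k-b_k\in H^1$ for all $k$, and $B$ is symmetric and positive definite.
\item For every nonempty proper subset $Z$ of $\{1,\dots,K\}$ and every $e\in\{-1,1\}^{Z^c}$, no component of $B_{ZZ}^{-1}B_{ZZ^c}e$ equals $\pm1$.
\end{enumerate}

\emph{Remark.} Suppose $B$ is strictly diagonally dominant, i.e. $B_{kk}>\sum_{l\ne k}|B_{kl}|$. Then all components in (VIII) have modulus less than $1$, as one sees from the row of a component of largest modulus. In general, (VIII) therefore removes only finitely many proper algebraic subsets from the symmetric matrices.

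The ideal relay is unaffected when $h_k$ is multiplied by a positive constant, so (VII) and (VIII) may be checked after such a rescaling. They hold for the type of devices simulated in \cite{D}: $\alpha_{jk}=\delta_{jk}$, with $g_k$ and $h_k$ positive multiples of the characteristic function of the $k$-th of several disjoint discs. For $K=1$ and $H^1$ devices they reduce to $B>0$.
\medskip

Given $\hat u$, $\x$ and $\xi\in L^\infty(0,T)^K$, equations \eqref{m1}--\eqref{m2} have a unique weak solution $(y,\kappa)\in Y\times W^{1,\infty}(0,T)^J$. We call it the \emph{trajectory generated by} $\xi$. It satisfies
\begin{align}
y(t)&=S(t)y_0+\int_0^tS(t-s)N(s)\,ds,\qquad N=f(y)+F,\label{duh}\\
\kappa_j(t)&=e^{-t/\beta_j}\kappa_{j0}+\beta_j^{-1}\int_0^te^{-(t-s)/\beta_j}(\alpha\xi(s))_j\,ds.\label{kap}
\end{align}

For a gain $\gamma>0$ and $\rho\ge0$, let $\W_\rho$ be the set of $K$-tuples $w$ of nonincreasing functions with $w_k(s)=-\gamma\sgn s$ for $|s|>\rho$. At a jump we set $w_k(s)=[w_k(s+),w_k(s-)]$. The only element of $\W_0$ is the ideal relay.

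\begin{definition}
A trajectory is a solution of \eqref{m1}--\eqref{m3} if \eqref{m3} holds a.e. For $\sigma\ge0$, it is a $\sigma$-solution if $\xi_k(t)\in w_k([m_k(t)-\sigma,m_k(t)+\sigma])$ a.e. for all $k$.
\end{definition}

For Lipschitz $w_k$, solutions are the weak solutions of \cite{D}. A solution for $w\in\W_\sigma$ is a $\sigma$-solution for the ideal relay. So is a trajectory produced by hysteresis relays with thresholds $\pm\sigma$, or by ideal relays with measurement errors at most $\sigma$.

For two trajectories we write $\delta y=y^1-y^2$, and similarly for other quantities. We put
\[
\eps=\|\hat u^1-\hat u^2\|_U+\|\x^1-\x^2\|_{X^0}.
\]

\begin{definition}\label{def:S}
Fix $\gamma$, $\hat u$ and $y^*$. The system is uniformly Lipschitz stable on $\mathcal C\subset X^0$ if there are $\rho_0,C>0$ with the following property. Let $w\in\W_{\rho_0}$ and $\sigma\geq0$. Let $(y^1,\kappa^1)$ be a solution with $\hat u^1=\hat u$ and $\x^1\in\mathcal C$. Let $(y^2,\kappa^2)$ be a $\sigma$-solution with any $\hat u^2\in U$, $\x^2\in X^0$ such that $\eps\le1$. Then
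\begin{equation}\label{S}
\|\delta y\|_Y+\|\delta\kappa\|_{W^{1,1}(0,T)}\le C(\eps+\sigma).
\end{equation}
\end{definition}

We use three standard facts. First, the energy estimate for \eqref{m1} gives
\begin{equation}\label{en}
\|\delta y(t)\|\le C\Big(\|\delta y_0\|+\int_0^t\|\delta F\|\Big),\qquad
\|\delta y\|_Y\le C\big(\|\delta y_0\|+\|\delta F\|_{L^2(Q_T)}\big),
\end{equation}
and likewise $\|y(t)\|\le C(1+\|y_0\|+\int_0^t\|F\|)$. Second, if $z'+Az=\Phi$ on $(s_1,s_2)\subset(0,T)$ and $0<\tau<s_2-s_1$, then
\begin{equation}\label{sm}
\|z'\|_{L^2(s_1+\tau,s_2;L^2)}+\|z\|_{C([s_1+\tau,s_2];H^1)}\le C\big(\tau^{-1/2}\|z(s_1)\|+\|\Phi\|_{L^2(s_1,s_2;L^2)}\big).
\end{equation}
For $\tau=0$ this holds with $\|z(s_1)\|_{H^1}$ in place of $\tau^{-1/2}\|z(s_1)\|$. Third, for $\phi,\psi\in L^2$ and $k(t)=(\phi,S(t)\psi)$, the spectral theorem gives
\begin{equation}\label{sp}
\int_0^\infty\big(|k'|+t|k''|\big)\,dt\le2\|\phi\|\|\psi\|,\qquad
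\|A^nS(t)\|\le C_nt^{-n},\qquad \lim_{t\to0}t\|AS(t)\phi\|=0 .
\end{equation}

\section{Properties of the system}\label{sec:prop}

\subsection{Finite slope, regularity and existence}

We begin with the dependence of the constant of \cite{D} on the slope.

\begin{theorem}\label{thm:sqrt}
Let the $w_k$ be Lipschitz with constant $\Lambda\ge1$. Let $|w_k(0)|$, $\|y^*\|_{L^2(Q_T)}$, $\|\hat u^i\|_U$ and $\|\x^i\|_{X^0}$ be at most $R$. Then the corresponding solutions satisfy
\[
\|\delta y\|_Y+\|\delta\kappa\|_{H^1(0,T)}\le e^{C\sqrt\Lambda}\,\eps,
\]
where $C$ depends only on $R$, $J$, $K$ and the data in (I)--(III).
\end{theorem}

\begin{proof}
By iteration, a bounded $\phi\geq0$ with $\phi(t)\le c_1+c_2\int_0^t(t-s)\phi(s)\,ds$ satisfies $\phi(t)\le c_1\cosh(\sqrt{c_2}\,t)$. Put $\ell=1+\|y^*(\cdot)\|\in L^2(0,T)$. Since $|\xi|\le C\Lambda(\ell+\|y\|)$, formula \eqref{kap} and the energy estimate give
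\[
\|y(t)\|\le C\Lambda+C\Lambda\int_0^t(t-s)\|y(s)\|\,ds .
\]
Hence $\|y\|+|\kappa|\le M$ and $|\xi|\le M\ell$ for both solutions, with $M=e^{C\sqrt\Lambda}$. It follows that
\[
|\delta(\alpha\xi)|\le C\Lambda(M\eps\ell+\|\delta y\|),\qquad \|\delta F\|\le C(M\eps+|\delta\kappa|).
\]
Thus $\|\delta y(t)\|\le C\Lambda M\eps+C\Lambda\int_0^t(t-s)\|\delta y\|\,ds$, and so $\|\delta y(t)\|\le e^{C\sqrt\Lambda}\eps$. Inserting this in the last display and using \eqref{m2} and \eqref{en} completes the proof.
\end{proof}

From now on $v=y'$. For $y_0\in\dom A$ we put $v_0=-Ay_0+f(y_0)+\sum_jg_j\kappa_{j0}$.

\begin{lemma}\label{lem:reg}
For $\tau>0$, every trajectory satisfies $v\in H^1(\tau,T;L^2)\cap C([\tau,T];H^1)$ and $v'+Av=N'$. The norm of $v$ in this space is bounded in terms of $\tau$ and of bounds for $\hat u$, $\x$ and $\|\xi\|_{L^\infty}$. If $y_0\in\dom A$ and $v_0\in H^1$, the same regularity holds for $\tau=0$, and $v(0)=v_0$.
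\end{lemma}

\begin{proof}
By \eqref{sm}, $y$ is bounded in $H^1(\tau/3,T;L^2)$, and hence so is $N$. Choose $s_1\in(\tau/3,2\tau/3)$ at which the equation holds with $y(s_1)\in\dom A$, and at which $\|v\|$ does not exceed its quadratic mean over this interval. Differentiating Duhamel's formula started at $s_1$ shows that $v'+Av=N'$ on $(s_1,T)$. Now apply \eqref{sm} to $v$. For the last assertion take $s_1=0$.
\end{proof}

The existence statement in the next lemma is a variant of the results in \cite{GS,HNS,DN}. What we mainly need is the convergence.

\begin{lemma}\label{lem:comp}
Let $\hat u^n\to\hat u$ in $U$, $\x^n\rightharpoonup\x$ in $X^0$, and $\xi^n\to\xi$ weakly-$*$ in $L^\infty$. Then $\kappa^n\to\kappa$ uniformly, and
\begin{equation}\label{conv}
\M^ny^n\to\M y\quad\text{in }C[0,T]\text{ and in }C^1[\tau,T]\text{ for every }\tau>0 .
\end{equation}
If the trajectories are $\sigma_n$-solutions for a fixed $w\in\W_\rho$ and $\sigma_n\to0$, then the limit is a solution. For every $w\in\W_\rho$, $\hat u$ and $\x$, a solution exists.
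\end{lemma}

\begin{proof}
By \eqref{kap}, the uniformly Lipschitz functions $\kappa^n$ converge pointwise, hence uniformly. The operator $S(t)$ is compact for $t>0$, so $r^n(t)=S(t)(y_0^n-y_0)$ tends to $0$ in $L^1(0,T;L^2)$. By \eqref{duh} and Gr\"onwall's inequality, $y^n-y-r^n\to0$ in $C([0,T];L^2)$. Also $\M r^n\to0$ uniformly, because $\{S(t)h_k:0\leq t\le T\}$ is compact in $L^2$. This gives convergence in $C[0,T]$. Convergence in $C^1[\tau,T]$ follows from the $H^2(\tau,T)$ bound of Lemma \ref{lem:reg}.

For $\sigma_n$-solutions, fixed $\eta>0$ and large $n$, we have $\xi^n_k\in w_k([m_k-\eta,m_k+\eta])$ a.e. These two-sided inequalities pass to the weak-$*$ limit. Letting $\eta\to0$ gives \eqref{m3}.

Finally, mollify $w$ with a nonnegative kernel supported in $[-1/n,1/n]$. The resulting problem has a solution by \cite[Corollary 3.4]{D}, which asserts existence under (I)--(IV) for Lipschitz $w_k$. It is a $1/n$-solution for $w$, and we pass to a subsequence.
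\end{proof}

\subsection{Arbitrary gain and generic reference trajectories}

Let $\mu\in C^1[0,T]^K$. We call a solution for the ideal relay \emph{transversal} if, for all $k$, we have $m_k(0)\ne0$ and $|m_k|+|m_k'|>0$ on $(0,T]$. Transversality is a familiar source of uniqueness for relay problems, see e.g. \cite{CGT}. The level set condition \eqref{lev} below is borrowed from bang-bang control, see e.g. \cite{DH}.

\begin{lemma}\label{lem:trans}
Let $\mu\in C^1[0,T]^K$ and let $\mathcal C\subset X^0$ be weakly sequentially compact. Suppose that the ideal relay has a transversal solution for each $\x\in\mathcal C$. Then this is the only solution for $\x$, and the system is uniformly Lipschitz stable on $\mathcal C$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Take two trajectories as in Definition \ref{def:S}, and suppose that
\begin{equation}\label{lev}
\big|\{t:\ |m^1_k(t)-r|\le\eta\}\big|\le C_1\eta\qquad\text{for all }k,\ \eta\ge0,\ |r|\le\rho_0 .
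\end{equation}
Let $\phi(t)=\max_{[0,t]}\|\delta y\|$. For fixed $t$ put $\eta=\sigma+\|\delta m\|_{L^\infty(0,t)}$, so that $\eta\le\sigma+C\eps+C\phi(t)$. The measure $\nu_k=-dw_k$ has mass $2\gamma$ and is supported in $[-\rho_0,\rho_0]$. Almost everywhere on $(0,t)$,
\[
|\delta\xi_k|\le\nu_k([m_k^1-\eta,m_k^1+\eta]).
\]
Fubini's theorem and \eqref{lev} give $\int_0^t|\delta\xi_k|\le2\gamma C_1\eta$. Hence $\|\delta\kappa\|_{W^{1,1}(0,t)}+|\delta\kappa(t)|\le C(\eps+\sigma+\phi(t))$. By \eqref{en}, $\phi(t)\le C(\eps+\sigma)+C\int_0^t\phi$. Gr\"onwall's inequality and \eqref{en} yield \eqref{S}, with a constant that depends on $C_1$ but not on $w$.

\emph{Step 2.} Let $m$ belong to a transversal solution. By compactness, it has the following property.
\begin{quote}
$(*)$ There is $c>0$ such that, for each $k$, the interval $[0,T]$ splits into finitely many closed intervals on each of which either $|m_k|>2c$ throughout or $|m_k'|>2c$ throughout. The first interval is of the first kind.
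\end{quote}
Property $(*)$ implies transversality. It persists, with the same $c$ and the same intervals, under convergence of the type \eqref{conv}. It also implies \eqref{lev} for $|r|\le c$. Indeed, for $\eta<c$ only intervals of the second kind contribute, each at most $\eta/c$, and for $\eta\ge c$ the measure is at most $T\eta/c$. Step 1 with $\eps=\sigma=0$ now gives uniqueness.

\emph{Step 3.} It remains to find $\rho_0>0$ and $C_1$ such that \eqref{lev} holds for all solutions with $w\in\W_{\rho_0}$ and $\x\in\mathcal C$. If there are none, then for each $n$ some solution violates \eqref{lev} with $\rho_0=1/n$ and $C_1=n$. These are $1/n$-solutions for the ideal relay. By Lemma \ref{lem:comp}, a subsequence converges to a solution for the ideal relay with $\x\in\mathcal C$. By uniqueness the limit is transversal. So $(*)$ holds uniformly along a tail of the subsequence, which is a contradiction.
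\end{proof}

\begin{theorem}\label{thm:generic}
Assume (I)--(III). Fix $\gamma>0$, $\x\in X^0$ and a control $\hat u\in U$ with linearly independent $h_1,\dots,h_K$. There is an open dense set $\mathcal O\subset C^1([0,T];L^2)$ such that, for $y^*\in\mathcal O$, the ideal relay has exactly one solution and the system is uniformly Lipschitz stable on a neighborhood of $\x$.
\end{theorem}

\begin{proof}
Let $\mathcal O$ be the set of $y^*$ for which a transversal solution exists. Let $y^*\in\mathcal O$ and $(y^{*n},\x^n)\to(y^*,\x)$. Solutions for $(y^{*n},\x^n)$ are $\sigma_n$-solutions for $y^*$ with $\sigma_n\to0$. By Lemma \ref{lem:comp} and uniqueness they converge to the transversal solution, so they satisfy $(*)$ for large $n$. Hence $\mathcal O$ is open, and Lemma \ref{lem:trans} applies on a closed ball around $\x$.

For density, take any $y^*$. After a small time-independent perturbation we may assume that all $m_k(0)\ne0$. Let $\xi$ generate a solution for the ideal relay. Step functions with values $\pm\gamma$ are weakly-$*$ dense in the ball of radius $\gamma$ of $L^\infty(0,T)$, on which this topology is metrizable. So there are nonzero polynomials $\phi_k^n$ with $-\gamma\sgn\phi_k^n\to\xi_k$ weakly-$*$.

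For $\eta>0$, Sard's theorem provides a regular value $c_k$ of $m_k+\eta\phi_k^n\in C^1(0,T]$ with $|c_k|\le\eta^2$. As $\eta\to0$, the function $-\gamma\sgn(m_k+\eta\phi_k^n-c_k)$ converges a.e. to
\[
\xi_k\mathbf 1_{\{m_k\ne0\}}-\gamma(\sgn\phi_k^n)\mathbf 1_{\{m_k=0\}} .
\]
As $n\to\infty$, the latter converges weakly-$*$ to $\xi_k$. Choose $\eta=\eta_n$ small enough and put $\tilde m^n_k=m_k+\eta_n\phi^n_k-c_k$. Then
\[
\tilde m^n-m\to0\ \text{ in }C^1[0,T],\qquad \xi_k^n:=-\gamma\sgn\tilde m_k^n\to\xi_k\ \text{ weakly-}* .
\]
Let $y^n$ be generated by $\xi^n$. For large $n$ we have $\xi^n=\xi$ on a fixed interval $[0,\tau]$. So by \eqref{conv},
\[
r^n:=\M(y^n-y)-(\tilde m^n-m)\to0\quad\text{in }C^1[0,T].
\]
Let $\M^\dagger$ be a linear right inverse of $\M$ and put $y^{*n}=y^*+\M^\dagger r^n$. Then $\M(y^n-y^{*n})=\tilde m^n$. Hence, for large $n$, $\xi^n$ generates a transversal solution for $y^{*n}$, and $y^{*n}\to y^*$.
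\end{proof}

\subsection{High gain and arbitrary smooth reference trajectories}

Theorem \ref{thm:generic} says nothing about a prescribed $y^*$, for which we must deal with the times at which $m_k=m_k'=0$. For $R\ge1$ define
\begin{align*}
\DD_1(R)&=\{\x:\ \|\x\|_{X^0}\le R,\ |m_k(0)|\ge1/R\text{ for all }k\},\\
\DD_2(R)&=\{\x:\ \|\x\|_{X^0}\le R,\ y_0,v_0\in\dom A,\ \|v_0\|+\|Av_0\|\le R\}.
\end{align*}
Under (VII) the union of the sets $\DD_1(R)$ is all of $X^0$ except for $K$ hyperplanes. Both sets are weakly sequentially compact. For $\DD_2(R)$ this holds because $Ay_0$ is bounded there, so weak convergence of $y_0$ is strong, and because the graph of $A$ is weakly closed.

\begin{theorem}\label{thm:main}
Assume (I)--(VIII) and let $R\ge1$. There is $\gamma_0$, depending only on $R$, $\hat u$ and the data in (I)--(III), such that the following holds whenever $\gamma\ge\gamma_0$ and $\|\mu\|_{W^{3,1}}\le R$.
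\begin{enumerate}[(a)]
\item For each $\x\in\DD_1(R)\cup\DD_2(R)$, the ideal relay has exactly one solution.
\item There is a function $\varpi$ with $\varpi(0+)=0$ such that
\[
\|\delta y\|_Y+\|\delta\kappa\|_{C[0,T]}\le\varpi(\eps+\sigma)
\]
for every solution $(y^1,\kappa^1)$ from (a) and every $\sigma$-solution $(y^2,\kappa^2)$ for the ideal relay, with arbitrary $\hat u^2\in U$ and $\x^2\in X^0$.
\item Suppose also that all $h_k\in H^1$ and that $B$ is strictly diagonally dominant. Then the solutions starting in $\DD_1(R)$ are transversal, and the system is uniformly Lipschitz stable on $\DD_1(R)$.
\end{enumerate}
The function $\varpi$ and the constants in (c) may depend on $\gamma$ and $y^*$.
\end{theorem}

The proof rests on three lemmas: an energy inequality, an estimate showing that the relays dominate $m''$, and a description of every solution just after a given time. In the third, the selection of a mode by a complementarity problem follows \cite{LSC}. Building one regular local solution and comparing all others with it by an energy argument is an idea from impact mechanics, see \cite{Bal}.

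\begin{lemma}\label{lem:pass}
Assume (VII). Let $z$ be a weak solution of $z'+Az=G\zeta+q$ on $(s_1,s_2)\subset(0,T)$, with $\zeta\in L^2(s_1,s_2)^K$ and $q\in L^2(s_1,s_2;L^2)$. Put $\Xi(t)=\int_{s_1}^t\zeta$ and $V=\|z\|^2+|\Xi|^2$. Then
\begin{equation}\label{pass}
c_0V(t)\le\int_{s_1}^t\zeta\cdot\M z+C\|z(s_1)\|^2+C\int_{s_1}^t\big(V+\|q\|^2\big),
\end{equation}
where $c_0,C>0$ depend only on $A$, $T$ and the functions $h_k,b_k$.
\end{lemma}

\begin{proof}
Put $\Gamma\zeta=\sum_k\zeta_k(h_k-b_k)\in H^1$, so that $\zeta\cdot\M z=(G\zeta+\Gamma\zeta,z)$. The bilinear form $(\Gamma\zeta,G\tilde\zeta)=\zeta\cdot B\tilde\zeta-(G\zeta,G\tilde\zeta)$ is symmetric. Therefore
\[
\mathcal E=\tfrac12\|z\|^2+(\Gamma\Xi,z)-\tfrac12(\Gamma\Xi,G\Xi)
\]
satisfies
\[
\mathcal E'=\zeta\cdot\M z-a(z,z+\Gamma\Xi)+(q,z+\Gamma\Xi)\le\zeta\cdot\M z+C(V+\|q\|^2).
\]
Here we used $-a(z,z+\Gamma\Xi)\le\frac14a(\Gamma\Xi,\Gamma\Xi)$.

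It remains to bound $\mathcal E$ from below. With $r=z-G\Xi$ we have
\[
\mathcal E=\tfrac12\,\Xi\cdot B\Xi+\Xi\cdot\M r+\tfrac12\|r\|^2 .
\]
Since $r'=-Az+q$, every $\psi\in\dom A$ satisfies $|(\psi,r(t))|\le C_\psi\Theta(t)$, where $\Theta(t)=\|z(s_1)\|+\int_{s_1}^t(\|z\|+\|q\|)$. Approximating the $h_k$ in $L^2$ by such $\psi$, we get $|\M r|\le\eta\|r\|+C_\eta\Theta$ for every $\eta>0$. As $B$ is positive definite, a small $\eta$ gives $\mathcal E\ge c(|\Xi|^2+\|r\|^2)-C\Theta^2\geq c_0V-C\Theta^2$. This proves \eqref{pass}.
\end{proof}

Let $\K(t)=\M S(t)G$. Then $\K(0)=B$, and $\K'$ and $t\K''$ are integrable by \eqref{sp}.

\begin{lemma}\label{lem:p}
Assume (I)--(VII) and let $R\geq1$, $\theta>0$. There are $\gamma_0,c>0$ with the following property. Let $\gamma\ge\gamma_0$ and $\|\mu\|_{W^{3,1}}\le R$. Consider any solution for the ideal relay in one of the two cases
\[
\x\in\DD_1(R),\quad t_*=c\gamma^{-1/2};\qquad\qquad \x\in\DD_2(R),\quad t_*=0 .
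\]
\begin{enumerate}[(i)]
\item In the first case, no $m_k$ vanishes on $[0,t_*]$.
\item The function $p=m''-B\xi$ is continuous on $[t_*/2,T]$, and $|p|\le\theta\gamma$ on $[t_*,T]$. In the second case, $p(0)$ is determined by the data.
\item For $t_0\in[t_*,T)$ there is $P\in W^{1,1}(t_0,T)^K$ with $P(t_0)=p(t_0)$ and
\begin{equation}\label{volt}
m''(t)=B\xi(t)+\int_{t_0}^t\K'(t-s)\xi(s)\,ds+P(t)\quad\text{a.e. on }(t_0,T).
\end{equation}
\item If all $h_k\in H^1$, then $p\in W^{1,1}(t_*,T)^K$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $\gamma$ is large. Constants do not depend on $\gamma$, on $\mu$ or on the solution.

\emph{Step 1: the initial layer.} Consider the first case. On $[0,\gamma^{-1/2}]$, formula \eqref{kap} gives $|\kappa|\le C\sqrt\gamma$. Hence $\|y\|\le C$ and $\|N\|\le C\sqrt\gamma$ there. By \eqref{duh},
\[
|m_k(t)-m_k(0)|\le R\|S(t)h_k-h_k\|+C\sqrt\gamma\,t .
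\]
Fix $c\le1$ with $Cc\le1/(4R)$. Then (i) holds for large $\gamma$. Applying \eqref{sm} to $y$ on $(0,t_*/2)$ with $\tau=t_*/4$, we find $t_1\in(t_*/4,t_*/2)$ with
\begin{equation}\label{start}
\|v(t_1)\|+|\kappa(t_1)|\le C\sqrt\gamma,\qquad|m(t_1)|\le C .
\end{equation}
In the second case \eqref{start} holds with $t_1=0$.

\emph{Step 2: the energy bound.} By Lemma \ref{lem:reg} and \eqref{m2}, on $(t_1,T)$ we have
\begin{equation}\label{veq}
v'+Av=G\xi+q,\qquad q=f'(y)v-\sum_j\beta_j^{-1}g_j\kappa_j .
\end{equation}
Since $m_k'=0$ a.e. on $\{m_k=0\}$, the relay law gives
\begin{equation}\label{chain}
\xi_km_k'=-\gamma|m_k|'\quad\text{a.e.}
\end{equation}
Put $\Xi(t)=\int_{t_1}^t\xi$. Using $\M v=m'+\mu'$, we obtain
\[
\int_{t_1}^t\xi\cdot\M v\le\gamma\sum_k|m_k(t_1)|+\Xi(t)\cdot\mu'(t)-\int_{t_1}^t\Xi\cdot\mu''\le C\gamma+C\max_{[t_1,t]}|\Xi| .
\]
Integration by parts in \eqref{kap}, restarted at $t_1$, gives $|\kappa(t)|\le|\kappa(t_1)|+C\max_{[t_1,t]}|\Xi|$. Also $\|q\|\le C(\|v\|+|\kappa|)$. Let $\overline V(t)=\max_{[t_1,t]}(\|v\|^2+|\Xi|^2)$. Lemma \ref{lem:pass} and Young's inequality give $\overline V(t)\le C\gamma+C\int_{t_1}^t\overline V$. Hence
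\begin{equation}\label{root}
\|v\|+|\Xi|+|\kappa|+\|q\|\le C\sqrt\gamma\quad\text{on }[t_1,T].
\end{equation}

\emph{Step 3: the structure of $p$.} By (V),
\[
\|f'(y(t))v(t)-f'(y(s))v(s)\|\le C\|v(t)-v(s)\|+C\|y(t)-y(s)\|_{H^1}\|v(s)\|_{H^1}.
\]
So by Lemma \ref{lem:reg} we have $q\in H^1(t_1,T;L^2)$, with
\begin{equation}\label{qprime}
\|q'\|\le C\big(\|v'\|+\|v\|_{H^1}^2+\gamma\big).
\end{equation}
Apply $\M$ to Duhamel's formula for \eqref{veq} and differentiate. This gives $p=p_1+p_2+p_3-\mu''$, where
\begin{gather*}
p_1(t)=-\M AS(t-t_1)v(t_1),\qquad p_2(t)=\int_{t_1}^t\K'(t-s)\xi(s)\,ds,\\
p_3(t)=\M S(t-t_1)q(t_1)+\int_{t_1}^t\M S(t-s)q'(s)\,ds .
\end{gather*}
The function $p_1$ is smooth for $t>t_1$. In the second case it equals $-\M S(t)Av_0$ and lies in $W^{1,1}(0,T)$ by \eqref{sp}. The function $p_2$ is continuous. The function $p_3$ lies in $W^{1,1}(t_1,T)$, by \eqref{sp} for its first term and by \eqref{sm} for its second. Thus $p$ is continuous on $[t_*/2,T]$. In the second case $p(0)=\M(q(0)-Av_0)-\mu''(0)$ depends only on the data.

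The function $t\mapsto\int_{t_1}^{t_0}\K'(t-s)\xi(s)\,ds$ lies in $W^{1,1}(t_0,T)$, because
\[
\int_{t_0}^T\!\!\int_{t_1}^{t_0}|\K''(t-s)|\,ds\,dt\le\int_0^\infty r|\K''(r)|\,dr<\infty .
\]
This proves (iii). If all $h_k\in H^1$, then all $b_k\in H^1$, and $\K'_{kl}=-(A^{1/2}h_k,S(\cdot)A^{1/2}b_l)\in W^{1,1}(0,T)$ by \eqref{sp}. Then $p_2$ is Lipschitz, which proves (iv).

\emph{Step 4: $p=o(\gamma)$ uniformly on $[t_*,T]$.} In the second case $|p_1|\le C$. In the first case, \eqref{start} and \eqref{sp} give
\[
|p_1|\le C\sqrt\gamma\,\max_k\|AS(t_*/2)h_k\|=\sqrt\gamma\;o(1/t_*)=o(\gamma).
\]
Split the integral $p_2$ at $s=\max(t_1,t-\eta)$ with $\eta=\gamma^{-1/4}$. In the earlier part integrate by parts, using $\xi=\Xi'$. By \eqref{root} and \eqref{sp},
\[
|p_2|\le C\gamma\int_0^\eta|\K'|+C\sqrt\gamma/\eta=o(\gamma).
\]
For $p_3$ put $s_0=\max(t_1,t-\gamma^{-3})$ and integrate by parts on $(t_1,s_0)$:
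\[
p_3(t)=\M S(t-s_0)q(s_0)-\int_{t_1}^{s_0}\M AS(t-s)q(s)\,ds+\int_{s_0}^t\M S(t-s)q'(s)\,ds .
\]
The first two terms are $O(\sqrt\gamma\log\gamma)$ by \eqref{root}. In the first case $s_0\ge t_1+t_*/4$, and in the second $\|v_0\|_{H^1}\le C$. In both cases \eqref{sm}, applied to \eqref{veq}, bounds $\|v'\|_{L^2(s_0,T;L^2)}+\|v\|_{C([s_0,T];H^1)}$ by $C\gamma$. By \eqref{qprime}, $\|q'\|_{L^2(s_0,T;L^2)}\le C\gamma^2$. The third term is therefore at most $C\gamma^{-3/2}\gamma^2$. Finally $|\mu''|\le C$, and (ii) follows.
\end{proof}

By (VIII) we can fix $\theta>0$, depending only on $B$, such that
\begin{equation}\label{theta}
\text{no component of }B_{ZZ}^{-1}(B_{ZZ^c}e-\pi_Z)\text{ equals }\pm1
\end{equation}
for all nonempty $Z$, all $e\in\{-1,1\}^{Z^c}$ and all $\pi\in\R^K$ with $|\pi|\le\theta$. If $Z^c$ is empty, the term $B_{ZZ^c}e$ is zero. We take $\gamma_0$ from Lemma \ref{lem:p} for this $\theta$.

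\begin{lemma}\label{lem:mode}
Assume (I)--(VIII), take a solution as in Lemma \ref{lem:p}, and let $t_0\in[t_*,T)$. There are a set $Z\subset\{1,\dots,K\}$ and signs $e_k$, $k\notin Z$, which depend only on $B$, $\gamma$, $m(t_0)$, $m'(t_0)$ and $p(t_0)$, such that on some interval $(t_0,t_0+\tau)$
\[
m_k=0\quad(k\in Z),\qquad\xi_k=-\gamma e_k\ \text{ a.e.}\quad(k\notin Z).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the choice of $Z$ and $e$.} Let $I=\{k:m_k(t_0)=m_k'(t_0)=0\}$. For $k\notin I$, let $e_k$ be the sign of the first nonzero number among $m_k(t_0)$, $m_k'(t_0)$. Then $\xi_k=-\gamma e_k$ just after $t_0$.

Let $\xi^0$ be the unique minimizer of $\frac12\zeta\cdot B\zeta+p(t_0)\cdot\zeta$ under the constraints $|\zeta_k|\le\gamma$ for $k\in I$ and $\zeta_k=-\gamma e_k$ for $k\notin I$. Put
\[
\lambda=B\xi^0+p(t_0),\qquad Z=\{k\in I:\lambda_k=0\},\qquad e_k=\sgn\lambda_k\quad(k\in I\setminus Z).
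\]
By minimality, $\xi_k^0=-\gamma e_k$ for all $k\notin Z$. Hence $\xi^0_Z/\gamma=B_{ZZ}^{-1}(B_{ZZ^c}e-p_Z(t_0)/\gamma)$. By \eqref{theta} and Lemma \ref{lem:p}(ii), $|\xi_k^0|<\gamma$ for $k\in Z$.

\emph{Step 2: a comparison function.} Let $*$ denote convolution starting at $t_0$, and let $P$ be the function in \eqref{volt} for the given solution. Put $\bar\xi_k=\xi_k^0$ for $k\notin Z$. Define $\bar\xi_Z$ by
\[
(B\bar\xi+\K'*\bar\xi+P)_Z=0 .
\]
This is a linear Volterra equation of the second kind with an $L^1$ kernel and a $W^{1,1}$ forcing term. Such a kernel has an $L^1$ resolvent on bounded intervals \cite[Chap.~2]{GLS}. So $\bar\xi$ exists, belongs to $W^{1,1}$, and satisfies $\bar\xi(t_0)=\xi^0$.

Let $\bar m$ solve $\bar m''=B\bar\xi+\K'*\bar\xi+P$, with the same value and derivative at $t_0$ as $m$. Then $\bar m\in C^2$, $\bar m''(t_0)=\lambda$ and $\bar m_Z=0$. For some $c,\tau>0$ we therefore have, on $(t_0,t_0+\tau)$,
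\[
|\bar\xi_k|\le\gamma-c\ \ (k\in Z),\qquad e_k\bar m_k'\ge0\ \ (k\in I\setminus Z),\qquad\xi_k=\bar\xi_k\ \ (k\notin I).
\]
Put $\zeta=\xi-\bar\xi$. For $k\in I\setminus Z$ we have $e_k\zeta_k=e_k\xi_k+\gamma\ge0$. Considering the three groups of indices separately, we find
\begin{equation}\label{sign}
\zeta\cdot\bar m'\ge0\quad\text{on }(t_0,t_0+\tau).
\end{equation}

\emph{Step 3: $\zeta=0$.} Let $z$ solve $z'+Az=G\zeta$ with $z(t_0)=0$. Then $\M z=\K*\zeta=m'-\bar m'$ by \eqref{volt}. Define
\[
E=\sum_{k\in I}\big(\gamma|m_k|+\bar\xi_km_k\big)\ \ge\ c\sum_{k\in Z}|m_k| .
\]
We have $E(t_0)=0$, and \eqref{chain} gives $E'=-\zeta\cdot m'+\bar\xi_Z'\cdot m_Z$. With \eqref{sign} this yields
\[
\zeta\cdot\M z\le\zeta\cdot m'\le-E'+c^{-1}|\bar\xi'|E .
\]
Lemma \ref{lem:pass} with $q=0$ now gives
\[
c_0V(t)+E(t)\le\int_{t_0}^t\big(CV+c^{-1}|\bar\xi'|E\big).
\]
Since $\bar\xi'\in L^1$, Gr\"onwall's inequality shows that $V=0$. So $\xi=\bar\xi$ and $m=\bar m$ on $(t_0,t_0+\tau)$.
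\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) A solution exists by Lemma \ref{lem:comp}. Given two solutions, let $t_0$ be the largest time such that $\xi^1=\xi^2$ a.e. on $(0,t_0)$. By Lemma \ref{lem:p}(i), $t_0\ge t_*$. Suppose that $t_0<T$.

The values of $y$, $\kappa$, $v$, $m$, $m'$ and $p$ at $t_0$ agree for the two solutions. This follows from continuity if $t_0>0$, and from the data if $t_0=0$. Lemma \ref{lem:mode} thus gives the same $Z$ and $e$ for both. On some interval $(t_0,t_0+\tau)$ we have $\delta m_k'=0$ for $k\in Z$ and $\delta\xi_k=0$ for $k\notin Z$. Hence $\delta\xi\cdot\M\delta v=0$ there.

Apply Lemma \ref{lem:pass} to the difference of the equations \eqref{veq}, with $z=\delta v$ and $\zeta=\delta\xi$. Let $\overline V(t)=\max_{[t_0,t]}V$. Integration in time gives $\|\delta y\|^2+|\delta\kappa|^2\le C\overline V$. The identity $a(\delta y,\delta y)=(\delta N-\delta v,\delta y)$ then gives $\|\delta y\|_{H^1}^2\le C\overline V$. By (V) and Lemma \ref{lem:reg},
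\[
\|\delta q\|\le C\big(\|\delta v\|+\|\delta y\|_{H^1}\|v^2\|_{H^1}+|\delta\kappa|\big)\le C\overline V^{1/2},
\]
where $v^2=(y^2)'$. So \eqref{pass} gives $\overline V(t)\le C\int_{t_0}^t\overline V$. Hence $\xi^1=\xi^2$ on $(t_0,t_0+\tau)$, contrary to the choice of $t_0$.

(b) Take a sequence of pairs with $\eps_n+\sigma_n\to0$. Every subsequence has a further subsequence along which both initial conditions converge weakly to one $\x\in\DD_1(R)\cup\DD_2(R)$ and both demands converge weakly-$*$. By Lemma \ref{lem:comp} and (a), both limits generate the same solution. Hence $\delta\kappa\to0$ uniformly, and $\|\delta y\|_Y\to0$ by \eqref{en}. We may therefore define $\varpi(r)$ as the supremum of the left-hand side over all pairs with $\eps+\sigma\le r$.

(c) Suppose that a solution starting in $\DD_1(R)$ is not transversal. Let $t_0$ be the first time at which $I=\{k:m_k(t_0)=m_k'(t_0)=0\}$ is nonempty. Then $t_0>t_*$. On some interval $(t_0-\tau,t_0)\subset(t_*,T)$ we have $\xi_{I^c}=-\gamma e$ with a constant sign vector $e$. There,
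\[
m_I''=B_{II}(\xi_I-\bar\xi_I),\qquad\bar\xi_I:=B_{II}^{-1}(\gamma B_{II^c}e-p_I).
\]
By Lemma \ref{lem:p}(iv), $\bar\xi_I\in W^{1,1}$. By diagonal dominance, the components in \eqref{theta} have modulus less than $1$ for $\pi=0$. By continuity and \eqref{theta}, the same holds for all $|\pi|\le\theta$. So $|\bar\xi_k|\le\gamma-c$ for $k\in I$ and some $c>0$. Put
\[
\mathcal H=\tfrac12m_I'\cdot B_{II}^{-1}m_I'+\sum_{k\in I}\big(\gamma|m_k|+\bar\xi_km_k\big).
\]
By \eqref{chain}, $\mathcal H'=\bar\xi_I'\cdot m_I$, so $|\mathcal H'|\le c^{-1}|\bar\xi_I'|\mathcal H$. Since $\mathcal H(t_0)=0$, Gr\"onwall's inequality backward in time gives $m_I=m_I'=0$ on $(t_0-\tau,t_0)$. This contradicts the choice of $t_0$. Lemma \ref{lem:trans} with $\mathcal C=\DD_1(R)$ completes the proof.
\end{proof}

\begin{coro}
In the situation of Theorem \ref{thm:generic} or of Theorem \ref{thm:main}(c), estimate \eqref{S} with $\sigma=0$ holds for $w_k(s)=-\gamma\sat(\Lambda s)$ with one constant for all $\Lambda>0$. As $\Lambda\to\infty$, these solutions converge in $Y\times W^{1,1}(0,T)^J$ to the solution for the ideal relay, at rate $O(1/\Lambda)$.
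\end{coro}

\begin{proof}
Use Definition \ref{def:S} for $\Lambda\ge1/\rho_0$ and Theorem \ref{thm:sqrt} for smaller $\Lambda$. For the rate, apply \eqref{S} to the ideal relay with $\eps=0$ and $\sigma=1/\Lambda$.
\end{proof}

\section{Explicit prototypes}\label{sec:ex}

Let $\Omega=(0,1)$. Except in Section \ref{ex:sym}, we take $J=K=1$, $g_1=h_1=1$, $\alpha_{11}=\beta_1=1$, $f(s)=s$, and data independent of $x$. Assumptions (V), (VII), (VIII) and the additional hypotheses on the devices in Theorem \ref{thm:main}(c) then hold. The system becomes
\begin{equation}\label{proto}
y''-y=\xi,\qquad\xi\in w(y-y^*),\qquad\kappa=y'-y .
\end{equation}

\subsection{Example 1 --- the constant for finite slope}\label{ex:sqrt}

We show that the exponent in Theorem \ref{thm:sqrt} has the right order. Let $w(s)=-\sat(\Lambda s)$ with $\Lambda>1$, and put $\nu=\frac12\sqrt{\Lambda-1}$. Build $z\in C^1[0,T]$ from consecutive blocks. A block starts at rest at a value $r$, follows $r\cos2\nu t$ for a quarter period, and then follows $-2r\sin\nu t$ for a quarter period. It lasts $3\pi/(4\nu)$ and ends at rest at $-2r$.

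We have $z''-z=-\lambda(t)z$ with $0<\lambda\le\Lambda$. Take $z(0)\neq0$ so small that $|z|\le1/\Lambda$ on $[0,T]$, and put
\[
m^2=\lambda|z|/\Lambda-z^+-1/\Lambda,\qquad m^1=m^2+z .
\]
For $s\le1/\Lambda$ we have $w(s)=1-\Lambda(s+1/\Lambda)^+$. Hence $w(m^1)-w(m^2)=-\lambda z$.

Let $y^2$ solve $y''-y=w(m^2)$ with zero initial values, and put $y^*=y^2-m^2$. This $y^*$ is bounded independently of $\Lambda$. Both $y^2$ and $y^1=y^2+z$ solve \eqref{proto}, and $\eps\le2|z(0)|$. On the other hand, $\max|z|\ge2^{\lfloor4\nu T/(3\pi)\rfloor}|z(0)|$. For large $\Lambda$, the stability constant is thus at least $e^{c\sqrt\Lambda}$ with $c>0$.

\subsection{Example 2 --- nonuniqueness at insufficient gain}

We construct $T>0$ and $y^*\in C^\infty[0,T]$ for which the ideal relay with $\gamma=1$ has two solutions with the same initial condition, although $m(0)\ne0$. The construction adapts the classical example of nonuniqueness for an elastic bounce, see \cite{Sch,Bal}. Given a smooth function $\psi$, let $y^*$ solve $(y^*)''-y^*=\psi-1$. Then \eqref{proto} reads
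\[
m''-m=\xi+1-\psi .
\]

An \emph{upper arc} of length $\tau\le1$ is the solution of $m-m''=\psi$ with $m(0)=m(\tau)=0$, where $\psi(t)=\lambda\psi_0(t/\tau)$. Here $\lambda>0$, and $\psi_0\in C_c^\infty(2/3,1)$ is fixed, nonnegative and nonzero. On such an arc $m>0$, and
\[
m'(0)=\int_0^\tau\frac{\sinh(\tau-s)}{\sinh\tau}\psi\,ds,\qquad-m'(\tau)=\int_0^\tau\frac{\sinh s}{\sinh\tau}\psi\,ds .
\]
Hence $0<m'(0)\le\frac12|m'(\tau)|$ and $\lambda\le C|m'(\tau)|/\tau$.

A \emph{lower arc} of speed $c\in(0,1]$ has $\psi=0$ and $m=2(\cosh t-1)-c\sinh t$. It leaves $0$ with velocity $-c$, stays negative, and returns with velocity $c$ after time $2\operatorname{artanh}(c/2)\le2c$.

Fix a small $c_1>0$ and proceed backward in time. The $n$-th upper arc has length $n^{-2}$, and $\lambda_n$ is chosen so that its final speed is $c_n$. Its initial speed is some $c_{n+1}\le c_n/2$. It is preceded by the lower arc of speed $c_{n+1}$, and that by the $(n+1)$-st upper arc. The total length is finite, so we may place the arcs on an interval $(1,T]$.

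On the $n$-th upper arc $\psi^{(j)}=O(c_12^{-n}n^{2j+2})$. So all derivatives of $\psi$ tend to $0$ as $t\downarrow1$, and $0\le\psi\le2$ on $(1,T]$ if $c_1$ is small. Also $m,m'\to0$ as $t\downarrow1$. On $[0,1)$ put $m=e^{-1/(1-t)}$ and $\psi=m-m''$. Then $\psi\in C^\infty[0,T]$, and $m$ gives a solution. A second solution coincides with it on $[0,1]$ and continues with $m=0$ and $\xi=\psi-1\in[-1,1]$.

\subsection{Example 3 --- nonuniqueness for nonsymmetric coupling}\label{ex:sym}

Without the symmetry of $B$, Theorem \ref{thm:main}(a) fails at every gain, even for smooth devices and $B$ arbitrarily close to the identity. Identify $\R^2$ with $\mathbb C$. For $\ell\geq1$, let $z_\ell$ be the quadratic polynomial with
\[
z_\ell(0)=\tfrac12,\qquad z_\ell(1)=\tfrac12i\ell^2,\qquad z_\ell'(1)=i\ell z_\ell'(0).
\]
In particular $z_1=\frac12(1-t^2)+i(t-\frac12t^2)$. Fix $\ell>1$ close to $1$. Then $z_\ell$ lies in the open first quadrant for $0<t<1$, and $b=-z_\ell''/(1+i)$ is close to $1$.

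The arcs $(i\ell^2)^nz_\ell(t/\ell^n)$, $0\le t\le\ell^n$, $n\in\mathbb Z$, join in a $C^1$ way. They form a nonzero solution on $[0,\infty)$ of
\[
z''=-b\,(\sgn\operatorname{Re}z+i\sgn\operatorname{Im}z),\qquad z(0)=z'(0)=0 .
\]
Let $B$ be the matrix of multiplication by $b$. For any $\gamma$, the function $m=\gamma z$ satisfies $m''=B\xi$ with $\xi_k=-\gamma\sgn m_k$.

Take $J=K=2$, $f=0$, $\beta_j=1$, $\alpha=B$ and $\x=0$. Let $g_k=h_k=\varphi_k$ be orthonormal eigenfunctions of $A$, with eigenvalues $\lambda_k$. The coupling matrix is $B$. For $y=\sum_ky_k\varphi_k$ the system reads $\mathcal L_ky_k=(B\xi)_k$, where $\mathcal L_k=(\partial_t+1)(\partial_t+\lambda_k)$. On $[0,\tau]$, let $\mu_k$ solve
\[
\mathcal L_k\mu_k=-(1+\lambda_k)m_k'-\lambda_km_k,\qquad\mu_k(0)=\mu_k'(0)=0 .
\]
The right-hand side is Lipschitz and vanishes at $0$. Extend $\mu$ beyond $\tau$ by its second order Taylor polynomial, and put $y^*=\sum_k\mu_k\varphi_k$. For small $\tau$ we have $\|\mu\|_{W^{3,1}}\le1$, and $|B^{-1}(\mathcal L_k\mu_k)_k|\le\gamma$ on $[0,\tau]$. Both $y_k=\mu_k+m_k$ and $y_k=\mu_k$ are then solutions on $[0,\tau]$. Each extends to $[0,T]$ by Lemma \ref{lem:comp}.

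\subsection{Example 4 --- starting on the threshold}

Theorem \ref{thm:main}(c) does not extend to $\DD_2(R)$. In \eqref{proto} take the ideal relay and $y^*=0$, and compare the zero solution with the one starting at $(y_0,\kappa_0)=(r,-r)$ for small $r>0$. The latter equals $\gamma-(\gamma-r)\cosh t$ until it reaches $0$. At that moment $|\kappa|=\sqrt{2\gamma r-r^2}$, which is not $O(r)$.

\section{Concluding remarks}

Under the hypotheses of Theorem \ref{thm:generic} or Theorem \ref{thm:main}, steep saturations, narrow hysteresis loops and small measurement errors all lead to the same limit, the unique solution for the ideal relay. The perturbed control in the stability estimates is arbitrary. In particular it may break the symmetry of $B$. Uniqueness can then be lost, as in Example 3, but all solutions remain close to the unperturbed one.

Two questions are left open. For devices given by characteristic functions, Theorem \ref{thm:main}(b) gives no explicit modulus $\varpi$. Moreover, like the theorems of \cite{D}, ours assume a globally Lipschitz reaction term, so they do not cover the cubic term used in the simulations there.

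\end{document}
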